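\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PR}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\TS}{\textnormal{\textsc{TS}}}
\newcommand{\FH}{\textnormal{\textsc{Irs.FH}}}
\newcommand{\VZ}{\textnormal{\textsc{Irs.V-Zero}}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Gap}{\mathrm{Gap}}
\newcommand{\Ac}{A^{\circ}}
\newcommand{\numin}{\underline{\nu}}

\title{\textsf{\textbf{Sharp Suboptimality Gaps for Information Relaxation Sampling}}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the policies \FH{} and \VZ{} of Min, Maglaras and Moallemi, which adapt Thompson sampling to a Bayesian bandit with $K$ arms and a known horizon $T$. Each policy comes with an upper bound on the optimal value. For smooth exponential families with conjugate priors, the gap between policy and bound was known to be $O(\sqrt{KT\log T})$, and this estimate was conjectured to be tight.

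We show that the leading term is $O(\sqrt{KT})$, with no logarithmic factor, and we give Gaussian instances on which this order is attained. The upper bound holds under weaker assumptions and applies to the full Bayesian regret. For a fixed instance, we show that both gaps equal $(c^*+o(1))\log^2T$ with an explicit constant. To leading order, the gap is then slack in the performance bound and not a loss of the policy.
\end{abstract}

\section{Introduction}

In the Bayesian multi-armed bandit (MAB) problem with a finite horizon, the optimal policy solves a dynamic program that is usually too large to compute. Thompson sampling (\TS) \citep{T33} is a common substitute, but it ignores how much time is left. Building on the duality theory of \citet{BSS10}, \citet{MMM} introduced \emph{information relaxation sampling} (IRS) to correct this. An IRS policy simulates the future, solves a penalized deterministic problem, and takes the action that the solution recommends. The expected value of the same problem bounds the performance of every policy.

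The main guarantee for this method, Theorem~3 of \citet{MMM}, concerns the \emph{suboptimality gap} between a policy and its own bound. For \TS, \FH{} and \VZ, it bounds this gap by a quantity of order $\sqrt{KT\log T}$. A footnote there conjectures that the bounds for the last two policies are tight. \citet{JM24} extend the theorem to budgeted bandits at the same rate. \citet{V26} analyze a relative of \FH{} that simulates a fixed number $\tau$ of rewards per arm. For bounded rewards their regret bound is $T\sqrt{\log K/(2\tau)}+\sqrt{KT\,\mathrm I/2}$, where the information gain $\mathrm I$ typically grows logarithmically in $T$.

Sharper results exist for other policies. For rewards in $[0,1]$, \citet{BL13} bound the Bayesian regret of \TS{} by $14\sqrt{KT}$. Their proof uses the fact that the arm imitated by \TS{} is determined by the parameters alone. The arm imitated by an IRS policy also depends on the reward noise and changes over time, so that proof does not carry over. For a fixed regular prior, \citet{L87} showed that the optimal regret grows like $\log^2T$ and found the constant. \citet{A23} give finite-time bounds of that order for an upper confidence bound policy.

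Our contribution is to determine the size of the IRS suboptimality gaps. Specifically,
\begin{enumerate}
\item we replace $\sqrt{KT\log T}$ by $\sqrt{KT}$, for the Bayesian regret as well as the gap, without assuming that the priors have equal strength;
\item we prove that the gap of each of the three policies can be as large as $c\sqrt{KT}$;
\item and we find the exact leading term of the gaps of \FH{} and \VZ{} on a fixed instance, together with a finite-time bound of order $\log^2T$.
\end{enumerate}
The policies are analyzed without modification.

\section{Finite-horizon Bayesian Bandits}\label{s-problem}

\subsection{Problem}
There are $K\ge2$ independent arms and $T\ge2$ periods. Arm $a$ has a random parameter $\theta_a$. Given $\theta_a$, its successive pulls yield i.i.d.\ rewards $R_{a,1},R_{a,2},\dots$ with mean $\mu_a$. The \emph{outcome} $\omega$ lists all parameters and all rewards. A policy $\pi$ chooses an arm $A_t$ using the history $\F_{t-1}$ and independent randomness. Its performance is $V(\pi)=\E\sum_{t=1}^T\mu_{A_t}$, and $V^*=\sup_\pi V(\pi)$. We write $\mu^*=\max_a\mu_a$ and let $A^*$ be the maximizing arm.

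\subsection{Natural Exponential Family}
The rewards of arm $a$ have density $\exp(\theta_ar-\psi_a(\theta_a))$, $\theta_a\in\R$, with respect to a reference measure that may depend on $a$. We assume \emph{$L$-smoothness}: $0<\psi_a''\le L$ on $\R$. The mean $\mu_a=\psi_a'(\theta_a)$ ranges over an open interval $I_a$. The prior is a proper conjugate prior, with density proportional to $\exp(\xi_a\theta-\nu_a\psi_a(\theta))$, where $\nu_a>0$ and $\xi_a/\nu_a\in I_a$. The posterior mean after $n$ rewards is \citep{DY79}
\[
M_{a,n}=\frac{\xi_a+\sum_{i\le n}R_{a,i}}{\nu_a+n}\in I_a .
\]
This is a martingale in $n$ that converges to $\mu_a$. The means have no atoms, so $A^*$ is almost surely unique. Put
\[
\numin=\min_a\nu_a,\qquad \kappa=\max_a\big(\nu_a^{1/2}+\nu_a^{-1/2}\big).
\]
This is the setting of Theorem~3 of \citet{MMM}, except that the $\nu_a$ may differ. It includes Beta--Bernoulli arms and Gaussian arms with unequal noise variances.

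\section{Information Relaxation Sampling}\label{s-irs}

We recall three policies and bounds from \citet{MMM}. In period $t$, let $h=T-t+1$ be the remaining horizon and $N_a$ the number of earlier pulls of arm $a$. Each policy draws an outcome $\tilde\omega$ from the law of $\omega$ given $\F_{t-1}$. Thus $\tilde\omega$ keeps the observed rewards and resamples everything else. A tilde marks quantities computed from $\tilde\omega$. Ties are broken by any fixed rule.

\medskip\noindent\textbf{Thompson sampling.} The policy pulls $\arg\max_a\tilde\mu_a$. Its bound is $W^{\TS}=T\,\E\mu^*$.

\medskip\noindent\textbf{IRS.FH.} The policy pulls $\arg\max_a\tilde M_{a,N_a+h-1}$. Its bound is $W^{\FH}=T\,\E\max_aM_{a,T-1}$.

\medskip\noindent\textbf{IRS.V-Zero.} The policy finds nonnegative integers $n_1,\dots,n_K$ with sum $h$ that maximize $\sum_a\sum_{0\le i<n_a}\tilde M_{a,N_a+i}$, and pulls an arm with the largest $n_a$. Its bound is
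\[
W^{\VZ}=\E\max_{n_1+\dots+n_K=T}\ \sum_a\sum_{0\le i<n_a}M_{a,i}.
\]

The only results we use from \citet{MMM} are weak duality and monotonicity (their Theorems~1 and~2):
\begin{equation}\label{e-mono}
V^*\le W^{\VZ}\le W^{\FH}\le W^{\TS}.
\end{equation}
For $z\in\{\TS,\FH,\VZ\}$, the suboptimality gap and the Bayesian regret of the policy $\pi^z$ are
\[
\Gap^z=W^z-V(\pi^z),\qquad \Reg^z=W^{\TS}-V(\pi^z).
\]
By \eqref{e-mono}, $0\le\Gap^z\le\Reg^z$.

\section{Analysis}\label{s-analysis}

Throughout, $C$ and $c$ denote positive universal constants whose values may change between occurrences. When all $\nu_a$ equal $\nu$, each of the three bounds in Theorem~3 of \citet{MMM} has order $\sqrt L\,(\sqrt{KT\log T}+K\sqrt{\log T/\nu})$. Our main result removes the logarithm from the leading term.

\begin{theorem}[Worst-case suboptimality gap]\label{t-upper}
For every instance of \S\ref{s-problem} and every $z\in\{\TS,\FH,\VZ\}$,
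\[
\Gap^z\le\Reg^z\le C\sqrt L\left(\sqrt{KT}+K\sqrt{\frac{\log T}{\numin}}\right).
\]
\end{theorem}

\begin{theorem}[Matching lower bound]\label{t-lower}
There are universal constants $\gamma\in(0,1)$ and $K_0$ with the following property. Let $T\ge K\ge K_0$ and $\nu=\gamma^{-2}(T/K)\log K$. For Gaussian arms with noise variance $L$ and priors $\mu_a\sim\mathcal N(0,L/\nu)$,
\[
\Gap^z\ge c\sqrt{LKT}\qquad\text{for every } z\in\{\TS,\FH,\VZ\}.
\]
\end{theorem}

On these instances the second term of Theorem~\ref{t-upper} is at most the first, so all three gaps have order exactly $\sqrt{LKT}$. The usual minimax lower bound does not imply Theorem~\ref{t-lower}: it uses a prior outside the independent conjugate class, and it measures the loss against $W^{\TS}$ only.

The proof of Theorem~\ref{t-upper}, given in \S\ref{p-upper}, starts from the confidence bound decomposition of \citet{RV14}. As in \citet{BL13}, the confidence bounds are tuned to $T/K$, an idea due to \citet{AB09}. Such bounds fail for some of the $K$ arms, and an arm selected using the reward noise could be one of those. Two new steps control this. First, with high probability the selected arm's posterior mean comes within $o(\sqrt{K/T})$ of $\mu^*$ at some future time, even when \VZ{} spreads its allocation over many arms (Lemma~\ref{l-level}). Second, an arm that recovers in this way from a failed confidence bound has a substantial chance of being the best arm. Only one arm is best, so the union bound over arms costs a constant (Lemma~\ref{l-recover}).

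The prior in Theorem~\ref{t-lower} depends on $T$. If the instance is held fixed, the gap is far smaller. Define
\[
c^*=\tfrac12\,\E\big[\nu_{A^*}(\mu^*-M_{A^*,0})\big].
\]

\begin{theorem}[Suboptimality gap of a fixed instance]\label{t-fixed}
For every instance of \S\ref{s-problem},
\begin{equation}\label{e-finite}
\Reg^{\FH}\le C\sqrt L\,\kappa K\log^2T,\qquad \Reg^{\VZ}\le C\sqrt L\,\kappa K^2\log^2T .
\end{equation}
Moreover, for $z\in\{\FH,\VZ\}$,
\begin{equation}\label{e-limit}
\lim_{T\to\infty}\frac{\Gap^z}{\log^2T}=\lim_{T\to\infty}\frac{\Reg^z}{\log^2T}=\lim_{T\to\infty}\frac{W^z-V^*}{\log^2T}=c^* .
\end{equation}
In particular, $V^*-V(\pi^z)=o(\log^2T)$.
\end{theorem}

\begin{remark}
For Bernoulli arms with uniform priors, $c^*=\frac{K-1}{2(K+1)}$. For Gaussian arms with prior $\mathcal N(m,s^2)$ and noise variance $\sigma^2$, $c^*$ is $\sigma^2/(2s)$ times the expected maximum of $K$ independent standard normal variables.
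\end{remark}

The number $c^*$ is the constant of \citet{L87}, rewritten for conjugate priors. The lower bound on regret follows his change-of-measure method; we include the argument because our assumptions differ. What \eqref{e-limit} adds is that the two IRS policies attain this constant and that their performance bounds do not detect it. The earlier bound for \VZ{} is half the bound for \FH, but the actual gaps have ratio tending to one whenever $c^*>0$. The proof is in \S\ref{p-fixed}.

\section{Extensions}

The proofs use the selection rule of \FH{} only through Lemma~\ref{l-exchange}. That lemma also holds for any rule that pulls the arm with the largest posterior mean after at least $h-1$ simulated rewards per arm. The regret statements for \FH{} therefore hold for all such rules. In the model of \S\ref{s-problem}, this includes the conditional-mean rule of \citet{V26} with $\tau\ge T-1$.

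\section{Conclusion}

\noindent\textbf{Consequences for the policies.} \FH{} and \VZ{} have regret of order $\sqrt{KT}$ in the worst case, up to the cost of first pulls. On each fixed instance they are within $o(\log^2T)$ of the Bayesian optimal policy.

\medskip\noindent\textbf{Consequences for the bounds.} When $c^*>0$, certifying this near-optimality requires a tighter bound than $W^{\VZ}$. Like the theorem they improve, our results do not cover the remaining policy \textsc{Irs.V-EMax} of \citet{MMM}. Our universal constants are also large, so the earlier explicit bounds may be numerically smaller at moderate horizons.

\appendix
\section{Proofs for \S\ref{s-analysis}}

Dividing all rewards by $\sqrt L$ changes neither the $\nu_a$ nor the policies, so we take $L=1$. We write $\E[X;B]=\E[X\mathbf 1_B]$. Sums over $i<k$ start at $i=0$.

\subsection{Preliminary Lemmas on Natural Exponential Families}

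Fix an arm and drop its index. Let $\vartheta=(\psi')^{-1}$, let $v(y)=\psi''(\vartheta(y))\le1$ be the variance at mean $y$, and put $\bar n=\nu+n$. The Kullback--Leibler divergence between the reward laws with means $y$ and $y'$ is
\begin{equation}\label{e-kl}
d(y,y')=\int_y^{y'}\frac{u-y}{v(u)}\,du\ \ge\ \frac{(y-y')^2}{2\max v},
\end{equation}
where the maximum is over points between $y$ and $y'$. Let $\PR_n$ and $\E_n$ refer to the posterior after $n$ rewards. The posterior density $g_n(\theta)\propto\exp(-\bar n\,d(M_n,\psi'(\theta)))$ is log-concave, with mode $\vartheta(M_n)$.

\citet{Liu24} prove self-concordance of exponential families under tail conditions. We need the following uniform version.

\begin{lemma}[Self-concordance]\label{l-sc}
We have $|\psi'''|\le2\psi''$. Hence $v$ is $2$-Lipschitz, and $e^{-2|s|}\le\psi''(\theta+s)/\psi''(\theta)\le e^{2|s|}$.
\end{lemma}
\begin{proof}
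Fix $\theta$ and let $\phi(u)=\E[e^{u(R-\mu)}\mid\theta]$. Put $j=\psi'''(\theta)/\psi''(\theta)=\phi'''(0)/\phi''(0)$. By reflection we may assume $j>0$. Since $\phi''$ is log-convex, $\phi'''\ge j\phi''$ on $[0,\infty)$. Integration gives $\phi''\ge j\phi'$ and then $\phi'\ge j(\phi-1)$. Since $\phi'(0)=0$ and $\phi(u)\to\infty$, there is $u>0$ with $\phi'(u)/\phi(u)=j/2$. At that point,
\[
1\ge\psi''(\theta+u)=\phi''/\phi-(\phi'/\phi)^2\ge j^2/4.\qedhere
\]
\end{proof}

\begin{lemma}[Posterior estimates]\label{l-post}
Let $q\ge0$.
\begin{enumerate}
\item[(i)] $\PR_n(\bar n\,d(M_n,\mu)\ge q)\le e^{-q}$. For $y\in I$ with $y\ge M_n$, the same tail bound holds for $\bar n[d(M_n,\mu)-d(M_n,y)]$ conditionally on $\mu>y$.
\item[(ii)] The continuous function $G(y)=\nu\,\E[\mu-M_0;\mu>y]$ equals $g_0(\vartheta(y))$ on $I$ and vanishes elsewhere. Moreover $G\le\sqrt\nu$ and $\E[\mu-M_n;\mu>y]=G(y)/\bar n$.
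\item[(iii)] If $n\ge1$, $y\in I$ and $M_n\ge y$, then $\PR_n(\mu\ge y)\ge c\,v(y)$.
\item[(iv)] The variable $D_n=\bar n\sup_{i\ge n}d(M_i,\mu)$ satisfies
\[
\PR(D_n\ge q)\le3e^{-q/2},\qquad g_0(\theta)\,\PR(D_n\ge q\mid\theta)\le2\sqrt\nu\,e^{-q}.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Let $f$ be convex and increasing on $[\theta_0,\infty)$, with $f(\theta_1)=f(\theta_0)+q$. Then $f(\theta_1+s)\ge f(\theta_0+s)+q$ for $s\ge0$, so $\int_{\theta_1}^\infty e^{-f}\le e^{-q}\int_{\theta_0}^\infty e^{-f}$. Apply this and its mirror image to $f=-\log g_n$.

(ii) Integrating $g_n'=-\bar n(\psi'-M_n)g_n$ gives $g_n(\vartheta(y))=\bar n\,\E_n[\mu-M_n;\mu>y]$ for $y\in I$. Together with $\E g_n=g_0$, this proves the identities; off $I$ both sides are zero. By (i) and \eqref{e-kl}, $G\le\frac\nu2\E|\mu-M_0|\le\sqrt\nu$.

(iii) For $s\ge0$, the bound $\psi''\le1$ and Lemma~\ref{l-sc} give, respectively,
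\[
\frac{g_n(\vartheta(y)+s)}{g_n(\vartheta(y))}\ge e^{-\bar ns^2/2},\qquad
\frac{g_n(\vartheta(y)-s)}{g_n(\vartheta(y))}\le e^{-c\bar nv(y)\min(s,s^2)}.
\]
Integrating in $s$, the posterior odds of $\{\mu<y\}$ are at most $C\sqrt{\bar n}\,[(\bar nv(y))^{-1/2}+(\bar nv(y))^{-1}]\le C/v(y)$.

(iv) Condition on $\theta$. Take $y\in I$ with $y>\mu$, and let $s=\vartheta(y)-\theta$. The likelihood ratio of $\vartheta(y)$ to $\theta$ after $i$ rewards is $\exp(s\sum_{j\le i}(R_j-y)+i\,d(y,\mu))$. If $M_i\ge y$, then
\[
s\sum_{j\le i}(R_j-y)\ge\nu s(y-M_0)\ge\nu[d(y,\mu)-d(M_0,\mu)],
\]
because $d(\cdot,\mu)$ is convex with slope $s$ at $y$. Ville's inequality bounds the probability that $M_i\ge y$ for some $i\ge n$ by $\exp(\nu d(M_0,\mu)-\bar nd(y,\mu))$. The case $y<\mu$ is symmetric. Therefore
\[
\PR(D_n\ge q\mid\theta)\le2e^{\nu d(M_0,\mu)-q}.
\]
The first claim follows from (i) by splitting at $\nu d(M_0,\mu)=q/2$. The second follows from $g_0(\theta)e^{\nu d(M_0,\mu)}=\max g_0\le\sqrt\nu$.
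\end{proof}

Restoring the arm index, define the estimation errors
\[
E_{a,n}=\sup_{i\ge n}|M_{a,i}-\mu_a|,\qquad \bar E_a(k)=\frac1k\sum_{i<k}E_{a,i},\qquad E^{\max}=\max_aE_{a,0}.
\]
The first two are nonincreasing in $n$ and $k$. Since $E_{a,n}^2\le2D_{a,n}/(\nu_a+n)$, Lemma~\ref{l-post}(iv) and a union bound give, for any nonempty set $S$ of arms,
\begin{equation}\label{e-max}
\Big\|\max_{a\in S}E_{a,n}\Big\|_2\le C\sqrt{\frac{\log K}{n+\min_{a\in S}\nu_a}} .
\end{equation}
Averaging over $n<k$ yields
\begin{equation}\label{e-avg}
\E\max_a\bar E_a(k)\le C\sqrt{\log K/k}\qquad\text{if }k\ge1/\numin .
\end{equation}

\subsection{The Clairvoyant Action}

Fix one of the three policies and a period $t$. Write $A=A_t$ and $m_a=M_{a,N_a}$. Let $\Ac=\Ac_t$ be the arm that the policy would select if its sample were the true outcome $\omega$. Given $\F_{t-1}$, the pairs $(\omega,\Ac)$ and $(\tilde\omega,A)$ are independent and identically distributed. In particular, each $\tilde\omega$ has the prior law, and the regret in period $t$ is
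\[
r_t:=\E[\mu^*-\mu_A]=\E[\mu^*-m_{\Ac}].
\]
Let $x_a=\max_{b\ne a}\mu_b$ and $\delta_a=|\mu_a-x_a|$. The variable $x_a$ is independent of arm $a$, both unconditionally and given $\F_{t-1}$. Let $\tilde D_{a,t}=(\nu_a+N_a)\,d_a(m_a,\tilde\mu_a)$. By Lemma~\ref{l-post}(i),
\begin{equation}\label{e-sample}
\PR(\tilde D_{a,t}\ge q\mid\omega,\F_{t-1})\le e^{-q}.
\end{equation}

For \VZ, let $(n_a)$ be the allocation selected under $\omega$ and put $k^\circ=n_{\Ac}$. For \TS{} and \FH, put $k^\circ=h$. In every case $k^\circ\ge\lceil h/K\rceil$.

\begin{lemma}[Exchange inequality]\label{l-exchange}
For every arm $b$ and every $1\le k\le k^\circ$,
\[
\mu_b-\mu_{\Ac}\le\frac1k\sum_{i<k}\big(E_{\Ac,N_{\Ac}+i}+E_{b,N_b+i}\big)\le\bar E_{\Ac}(k)+\bar E_b(k).
\]
\end{lemma}
\begin{proof}
The summands are nonincreasing, so it suffices to treat $k=k^\circ$ and $b\ne\Ac$. For \TS{} the left side is nonpositive. For \FH, use $M_{\Ac,N_{\Ac}+h-1}\ge M_{b,N_b+h-1}$. For \VZ, moving all $k$ pulls of $\Ac$ to $b$ cannot improve the allocation, so $\sum_{i<k}M_{\Ac,N_{\Ac}+i}\ge\sum_{i<k}M_{b,N_b+n_b+i}$.
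\end{proof}

For \VZ, this gives an error of order $\sqrt{K\log K/h}$, which is too large for Theorem~\ref{t-upper}. The next lemma gains a power of $K$. Set
\[
\beta=\sqrt{K/T},\qquad\eta=K^{-1/16}\beta,\qquad Z=\sup_{n\ge N_{\Ac}}M_{\Ac,n},
\]
\[
\G_t=\{\Ac=A^*\}\cup\{Z\ge\mu^*-\eta\text{ and }\delta_{A^*}\le\eta\}.
\]

\begin{lemma}[Level reached by the clairvoyant action]\label{l-level}
If $T\ge K$ and $\numin\ge K/T$, then $\PR(\G_t^c)\le CK^{-1/20}\,T/h$.
\end{lemma}
\begin{proof}
Let $k=\lceil TK^{-3/4}\rceil\le2TK^{-3/4}$ and $\eta'=K^{-3/8}\eta=K^{1/16}/\sqrt T$. The claim is trivial if $h<k$, so assume $h\ge k$.

If $k^\circ\ge k$ and $\max_a\bar E_a(k)\le\eta/2$, then $\mu_{\Ac}\ge\mu^*-\eta$ by Lemma~\ref{l-exchange}. Since $Z\ge\mu_{\Ac}$, the event $\G_t$ then holds. By \eqref{e-avg} and Markov's inequality,
\[
\PR(\G_t^c,\ k^\circ\ge k)\le CK^{-1/16}\sqrt{\log K}\le CK^{-1/20}.
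\]

It remains to consider \VZ{} on the event $\G_t^c\cap\{\max_an_a<k\}$. Write $M'_{a,i}=M_{a,N_a+i}$. On this event,
\begin{equation}\label{e-fall}
\inf_{j\ge n_a}M'_{a,j}<\mu^*-\eta\qquad\text{for all }a\ne A^*.
\end{equation}
Indeed, if $\delta_{A^*}>\eta$, this follows from $M'_{a,j}\to\mu_a$. Otherwise $Z<\mu^*-\eta$, and $M'_{a,n_a}\le Z$ for every $a$. The last inequality is clear for $a=\Ac$. For other arms it holds because moving one pull from $\Ac$ to $a$ cannot improve the allocation.

Define two counts:
\begin{align*}
S_1&=\#\{(a,i):i<n_a,\ M'_{a,i}<\mu^*-\eta'\},\\
S_2&=\#\{(a,i):i<k,\ M'_{a,i}\ge x_a-\eta',\ \textstyle\inf_{j\ge i}M'_{a,j}<x_a-\eta\}.
\end{align*}
By \eqref{e-fall}, each allocated pull of an arm other than $A^*$ is counted in $S_1$ or $S_2$. So the event under consideration implies
\begin{equation}\label{e-count}
h\le k+S_1+S_2.
\end{equation}
We bound the unconditional expectations of both counts. Let $u_{a,i}=\E[(\mu_a-M'_{a,i})^+;\mu_a>x_a]$. By \eqref{e-avg}, $\sum_a\sum_{i<T}u_{a,i}\le C\sqrt{T\log K}$. Condition on $\F_{t-1}$, on $x_a$, and on the next $i$ rewards of arm $a$. Then $(M'_{a,j})_{j\ge i}$ is a martingale closed by $\mu_a$, and the positive and negative parts of $\mu_a-M'_{a,i}$ have equal conditional means.

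For $S_1$, this equality gives
\[
\E(M'_{a,i}-\mu^*)^+\le\E[(M'_{a,i}-\mu_a)^+;M'_{a,i}>x_a]=\E[(\mu_a-M'_{a,i})^+;M'_{a,i}>x_a]\le u_{a,i}.
\]
The optimal allocation is worth at least as much as giving all $h$ pulls to $A^*$. Hence
\[
\eta'S_1\le\sum_{i<h}(\mu^*-M'_{A^*,i})^++\sum_a\sum_{i<h}(M'_{a,i}-\mu^*)^+,
\]
and so $\E S_1\le C\sqrt{T\log K}/\eta'\le CTK^{-1/20}$.

For $S_2$, Doob's maximal inequality and the same equality show that the pair $(a,i)$ is counted with probability at most
\[
\frac{\E[(\mu_a-M'_{a,i})^+;M'_{a,i}\ge x_a-\eta']}{\eta-\eta'}\le\frac{\eta'+u_{a,i}}{\eta-\eta'}.
\]
Since $\eta-\eta'\ge c\eta$, we get $\E S_2\le C(Kk\eta'+\sqrt{T\log K})/\eta\le CTK^{-1/8}$. Markov's inequality applied to \eqref{e-count} completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{t-upper}}\label{p-upper}

\subsubsection{Confidence Bounds}

Assume $T\ge K$, so that $\beta\le1$. Call arm $a$ \emph{rigid} if $\nu_a\ge\beta^{-2}\log K$, and \emph{flexible} otherwise. Let $E^{\rm rig}$ be the maximum of $E_{a,0}$ over rigid arms, or zero if there are none. By \eqref{e-max}, $\|E^{\rm rig}\|_2\le C\beta$. For $n\ge1$, let $\bar R_{a,n}$ be the average of the first $n$ rewards, and define
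\[
U_{a,n}=\begin{cases}M_{a,n}&\text{if $a$ is rigid},\\ \bar R_{a,n}+144\beta\big(1+(n\beta^2)^{-3/4}\big)&\text{if $a$ is flexible}.\end{cases}
\]
Let $f(u)=\exp(-(u/\beta)^{2/3}/16)$, so that $\int_0^\infty f\le C\beta$.

\begin{lemma}[Failure of a confidence bound]\label{l-index}
For a flexible arm $a$, $y\in I_a$, $u\ge0$ and any $\theta_a\ge\vartheta_a(y)$,
\[
\PR(U_{a,n}\le y-u\text{ for some }n\ge1\mid\theta_a)\le C\,v_a(y)^{18}f(u).
\]
\end{lemma}
\begin{proof}
Rewards increase stochastically with $\theta_a$, so take $\theta_a=\vartheta_a(y)$. Write $v=v_a(y)$. Let $N$ be a power of two and $\tau=N\beta^2$. A failure at some $n\in[N,2N)$ requires
\[
\max_{n\le2N}\sum_{i\le n}(y-R_{a,i})\ge\alpha\sqrt N,\qquad\text{where }\ \alpha=\sqrt\tau\,(u/\beta+144)+144\,\tau^{-1/4}\ge144.
\]
By Lemma~\ref{l-sc}, the log moment generating function of $y-R_{a,1}$ at $\lambda\ge0$ is at most $\frac12\lambda^2\min(1,ve^{2\lambda})$. We apply the maximal Chernoff inequality twice. The choice $\lambda=\alpha/(2\sqrt N)$ bounds the probability by $e^{-\alpha^2/4}$. The choice $\lambda=s/\sqrt N$ with $s=\frac14\log(1/v)$ bounds it by $\exp(-s\alpha+s^2e^{-2s})\le e\,v^{36}$. The geometric mean of the two bounds is at most $Cv^{18}e^{-\alpha^2/8}$.

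Finally, $\alpha^2\ge\tau(u/\beta)^2+\tau^{-1/2}\ge(u/\beta)^{2/3}$, and also $\alpha^2\ge\tau+\tau^{-1/2}$. Hence $e^{-\alpha^2/8}\le f(u)e^{-(\tau+\tau^{-1/2})/16}$. The last factor has a universally bounded sum over dyadic $N$.
\end{proof}

Let $H_a(u)$ be the event that there exist $1\le n\le n'$ with
\[
U_{a,n}\le x_a-2\eta-u\qquad\text{and}\qquad M_{a,n'}\ge x_a-2\eta .
\]

\begin{lemma}[Recovery after a failure]\label{l-recover}
For $u\ge0$, $\sum_{a\text{ flexible}}\PR(H_a(u))\le Cf(u)$.
\end{lemma}
\begin{proof}
Condition on $x_a=x$, drop the arm index, and put $y=x-2\eta$. If $y\notin I$, the event is null, since $M_{n'}\in I$ and $U_n>\inf I$ almost surely. Suppose $y\in I$. The first $n'$ that witnesses $H(u)$ is a stopping time. Applying Lemma~\ref{l-post}(iii) at that time, and then Lemma~\ref{l-index}, gives
\[
c\,v(y)\,\PR(H(u))\le\PR(H(u),\,\mu\ge y)\le C\,v(y)^{18}f(u)\,\PR(\mu\ge y).
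\]
Since $\sum_a\PR(\mu_a>x_a)=1$, it suffices to prove
\begin{equation}\label{e-shift}
v(y)^{17}\,\PR(\mu\ge y)\le C\big(\PR(\mu>x)+1/K\big).
\end{equation}
Let $s=\beta/\log K\le1/\log2$. If $v(y)se^{-2s}\le2\eta$, then $v(y)\le CK^{-1/16}\log K$, so $v(y)^{17}\le C/K$ and \eqref{e-shift} holds.

Otherwise, Lemma~\ref{l-sc} shows that $\psi'(\theta)\ge y$ implies $\psi'(\theta+s)\ge y+v(y)se^{-2s}>x$. Also,
\begin{equation}\label{e-ratio}
g_0(\theta+s)/g_0(\theta)\ge\exp\big(-\nu s(\psi'(\theta)-M_0)-\nu s^2/2\big).
\end{equation}
By Lemma~\ref{l-post}(i), $\mu-M_0\le\sqrt{2\log K/\nu}$ except with probability $1/K$. Where this inequality holds, the ratio \eqref{e-ratio} is at least $c$, because $\nu\le\beta^{-2}\log K$. Translating $\theta$ by $s$ therefore gives $\PR(\mu\ge y)\le1/K+C\,\PR(\mu>x)$.
\end{proof}

\subsubsection{Summing the Regret}

Let $\Gamma=K\sqrt{\log T/\numin}$. Lemma~\ref{l-exchange} gives $\mu^*-m_{\Ac}\le3E^{\max}$. If $T\le K$, then \eqref{e-max} gives $\sum_tr_t\le CT\sqrt{\log K/\numin}\le C\Gamma$, because $u/\sqrt{\log u}$ increases on $[2,\infty)$. From now on let $T\ge K$, and write $P_t=\{N_{\Ac}\ge1\}$.

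\medskip\noindent\textbf{Step 1: first pulls.} At most $K$ periods have $N_A=0$. Replacing $(\omega,\Ac)$ by $(\tilde\omega,A)$ in each period gives
\[
\sum_t\E[\mu^*-m_{\Ac};P_t^c]\le3K\,\E\max_{t\le T}E^{\max}(\tilde\omega_t)\le C\Gamma .
\]
The last inequality uses Lemma~\ref{l-post}(iv) and a union bound over $KT\le T^2$ variables. It remains to bound $\Sigma:=\sum_t\E[\mu^*-m_{\Ac};P_t]$.

\medskip\noindent\textbf{Step 2: a pathwise estimate.} Let $k_t=\lceil h/K\rceil$ and $F_t=\max_a\frac1{k_t}\sum_{i=1}^{k_t}E_{a,i}$. Then $F_t$ is nondecreasing in $t$, and $\|F_t\|_2\le C\sqrt{K\log K/h}$ by \eqref{e-max}. Let $t_0$ be the first period in which $P_t$ occurs, if there is one, and let $b=\Ac_{t_0}$. Arm $b$ was pulled before $t_0$. Lemma~\ref{l-exchange} gives $\mu^*-\mu_b\le2F_{t_0}+E^{\max}/k_{t_0}$, and it gives $\mu_b-\mu_{\Ac_t}\le2F_t$ whenever $P_t$ occurs. At most $Kk_{t_0}$ periods remain at time $t_0$. So there are $\zeta_t\ge0$ with
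\begin{equation}\label{e-path}
\mu^*-\mu_{\Ac}\le4F_t+\zeta_t\ \text{ on }P_t,\qquad \E\sum_t\zeta_t\le K\,\E E^{\max}\le C\Gamma .
\end{equation}

\medskip\noindent\textbf{Step 3: the case $\numin<K/T$.} When $N_A\ge1$ we have $\tilde\mu_A-m_A\le(2\tilde D_{A,t}/N_A)^{1/2}$. The sum of $N_A^{-1/2}$ over such periods is at most $2\sqrt{KT}$. Taking the maximum of $\tilde D_{a,t}$ over arms and periods and using \eqref{e-sample},
\[
\sum_t\E[\mu_{\Ac}-m_{\Ac};P_t]=\sum_t\E[\tilde\mu_A-m_A;N_A\ge1]\le C\sqrt{KT\log T}.
\]
With \eqref{e-path}, this gives $\Sigma\le C(\sqrt{KT\log T}+\Gamma)$, which is at most $C\Gamma$ in this case.

\medskip\noindent\textbf{Step 4: the case $\numin\ge K/T$.} On $P_t$, write $U^\circ=U_{\Ac,N_{\Ac}}$. The current confidence bounds are $\F_{t-1}$-measurable, so
\begin{equation}\label{e-dec}
\E[\mu^*-m_{\Ac};P_t]=\E[U_{A,N_A}-\mu_A;N_A\ge1]+\E[\mu^*-U^\circ;P_t\cap\G_t]+\E[\mu^*-U^\circ;P_t\setminus\G_t].
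\end{equation}

Consider the first term. Rigid arms contribute at most $T\,\E E^{\rm rig}\le C\beta T$ in total. Each pair $(a,n)$ occurs at most once as $(A,N_A)$. By concavity, the bonuses of flexible arms sum to at most $C(\beta T+K\beta^{-1/2}(T/K)^{1/4})=C\sqrt{KT}$. Since rewards are $1$-sub-Gaussian given the parameter, the empirical errors contribute at most
\[
\beta T+\sum_a\sum_{n\ge1}\E(\bar R_{a,n}-\mu_a-\beta)^+\le\beta T+CK\sum_{n\ge1}n^{-1/2}e^{-n\beta^2/2}\le C\sqrt{KT}.
\]

Consider the second term. On $\G_t$ we always have $Z\ge\mu^*-\eta$. If $\Ac$ is rigid, then $\mu^*-U^\circ\le\eta+2E^{\rm rig}$. Suppose that $\Ac$ is flexible and $\mu^*-U^\circ\ge2\eta+u$. If $\Ac=A^*$, then some $U_{A^*,n}$ is at most $\mu^*-u$. By Lemma~\ref{l-index}, applied given the parameters, this has probability at most $Cf(u)$. If $\Ac\ne A^*$, then $x_{\Ac}=\mu^*$ and $H_{\Ac}(u)$ occurs. By Lemma~\ref{l-recover}, this also has probability at most $Cf(u)$. Integrating over $u$, the second term is at most $C\beta$ in each period.

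Consider the third term. Let $Q=\max_a\sup_{n\ge1}(\mu_a-U_{a,n})^+$. Lemma~\ref{l-index}, a union bound and the bound on $E^{\rm rig}$ give $\|Q\|_2\le C\beta\log^{3/2}K$. By \eqref{e-path}, $\mu^*-U^\circ\le4F_t+Q+\zeta_t$ on $P_t$. Apply the Cauchy--Schwarz inequality, the bound $\PR(\G_t^c)^{1/2}\le\PR(\G_t^c)^{1/4}$, and Lemma~\ref{l-level}. The third terms sum to at most
\[
C\Gamma+C\log^{3/2}K\sum_{h=1}^T\sqrt{\frac Kh}\left(\frac{K^{-1/20}\,T}{h}\right)^{1/4}\le C\Gamma+C\sqrt{KT}\,\frac{\log^{3/2}K}{K^{1/80}}\le C\big(\Gamma+\sqrt{KT}\big).
\]
Thus $\Sigma\le C(\sqrt{KT}+\Gamma)$, which proves the theorem. \qed

\subsection{Proof of Theorem \ref{t-lower}}

Let $\Delta=\sqrt{\log K/\nu}=\gamma\beta$ and $n_0=\lceil T/(\gamma K)\rceil$. Here $o(1)$ refers to $K\to\infty$ with $\gamma$ fixed, uniformly in $T\ge K$. The constants $C$ do not depend on $\gamma$. For large $K$ we have $\E\mu^*\ge\Delta$. By \eqref{e-max}, $\|\sup_{a,n}|M_{a,n}|\,\|_2\le2\|E^{\max}\|_2\le C\Delta$.

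\medskip\noindent\textbf{The best arm is rarely pulled often.} Let $B_a$ be the event that arm $a$ is pulled more than $n_0$ times. It is determined by the first $n_0$ rewards of $a$, the other arms, and the policy's randomness. Changing $\mu_a$ to $\mu_a'$ therefore changes its conditional probability by at most $\sqrt{n_0}\,|\mu_a-\mu_a'|$, by Pinsker's inequality. Take $\mu_a'$ to be an independent draw from the prior, and let $p_a=\PR(\mu_a>x_a\mid x_a)$. Then
\[
\PR(B_{A^*})\le\sum_a\E[p_a;B_a]+C\sqrt{n_0}\,\Delta .
\]
The variable $p_a$ is the minimum of $K-1$ independent uniform variables, so $\E p_a^2\le2/K^2$. Also $\sum_a\PR(B_a)\le T/n_0\le\gamma K$ and $\sqrt{n_0}\,\Delta\le\sqrt{2\gamma}$. The Cauchy--Schwarz inequality gives $\PR(B_{A^*})\le C\sqrt\gamma$.

\medskip\noindent\textbf{The clairvoyant action is usually the best arm.} Apply \eqref{e-ratio} with $s=\eta$, discarding the event $\mu_a>2\Delta$, which has probability at most $K^{-2}$. Since $\nu\eta\Delta=\gamma^{-1}K^{-1/16}\log K$ and $\nu\eta^2$ both tend to zero,
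\[
\PR(\delta_{A^*}>\eta)=\sum_a\PR(\mu_a>x_a+\eta)\ge e^{-2\nu\eta\Delta-\nu\eta^2/2}(1-1/K)=1-o(1).
\]
Lemma~\ref{l-level} now gives $\PR(\Ac\ne A^*)=o(1)$, uniformly over periods with $h\ge T/2$.

\medskip\noindent\textbf{The gap.} The Gaussian noise is independent of the means, and $n_0/\nu\le2\gamma/\log K$. By Doob's inequality,
\[
\E\max_{n\le n_0}|M_{A^*,n}|\le\big(n_0\,\E|\mu^*|+2\sqrt{n_0}\big)/\nu=o(\Delta).
\]
This bounds $m_{\Ac}$ outside $B_{A^*}\cup\{\Ac\ne A^*\}$. On that event we use the Cauchy--Schwarz inequality. For $h\ge T/2$ we obtain $\E m_{\Ac}\le(C\gamma^{1/4}+o(1))\Delta$. Fix $\gamma$ small and then $K_0$ large, so that $r_t\ge\Delta/2$ in these periods. All $r_t$ are nonnegative, so $\Reg^z\ge\gamma\sqrt{KT}/4$.

Finally, allocating all pulls to $A^*$ and using \eqref{e-mono} gives, in every instance,
\begin{equation}\label{e-slack}
0\le W^{\TS}-W^z\le\sum_{n<T}\E[\mu^*-M_{A^*,n}].
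\end{equation}
By \eqref{e-avg}, the right side is here at most $C\sqrt{T\log K}=o(\sqrt{KT})$. Enlarging $K_0$ completes the proof. \qed

\subsection{Proof of Theorem \ref{t-fixed}}\label{p-fixed}

In this section, $O(\cdot)$ and $o(\cdot)$ refer to $T\to\infty$ with the instance and all auxiliary parameters fixed. We write $\Reg=\sum_tr_t$.

\subsubsection{Near Ties}

Consider one arm again. Define
\[
w_0(q)=\sqrt{q/\nu},\qquad w_n(q)=\sqrt{v(\mu)q/\bar n}+q/\bar n\quad(n\ge1).
\]
For $\tilde\mu\in I$, let $\tilde D=\bar n\,d(M_n,\tilde\mu)$ and $Y=|\mu-M_n|+|\tilde\mu-M_n|$. By \eqref{e-kl} and Lemma~\ref{l-sc},
\begin{equation}\label{e-tri}
\sqrt{D_n}+\sqrt{\tilde D}\ge Y\sqrt{\frac{\bar n}{2\min\{1,\,v(\mu)+2Y\}}}.
\end{equation}
Also let $\sigma_n=\sup\{\E_n[\mu-y\mid\mu>y]:y\in I,\ y\ge M_n\}$. We claim that
\begin{equation}\label{e-width}
Y\le Cw_n(D_n+\tilde D),\qquad E_n\le Cw_n(D_n),\qquad\sigma_n\le Cw_n(1+D_n).
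\end{equation}
The first bound follows by solving \eqref{e-tri} for $Y$, and the second follows in the same way from \eqref{e-kl}. For the third, if $X=\mu-y>0$ and $y\ge M_n$, then
\[
d(M_n,\mu)-d(M_n,y)\ge\int_0^X\frac{u\,du}{\min\{1,v(M_n)+2u\}}\ge\frac{X^2}{2\min\{1,v(M_n)+2X\}}.
\]
So Lemma~\ref{l-post}(i) gives $\sigma_n\le\min\{\sqrt{2/\bar n},\sqrt{2v(M_n)/\bar n}+4/\bar n\}$. Now use $v(M_n)\le v(\mu)+2E_n$ and $\sqrt{E_n/\bar n}\le E_n+1/\bar n$.

For $y\ge M_n$, the function $\varphi(y)=\E_n(\mu-y)^+$ satisfies $\varphi'\le-\varphi/\sigma_n$. Hence
\begin{equation}\label{e-over}
\E_n(\mu-y-u)^+\le e^{-u/\sigma_n}\,\E_n(\mu-y)^+\qquad(y\ge M_n,\ u\ge0).
\end{equation}

\begin{lemma}[Cost of a near tie]\label{l-tie}
Let $x\in\R$, $q\ge1$, $\lambda>0$ and $X=w_n(q+D_n)$. Then
\[
\E[X;|\mu-x|\le\lambda X]\le C\kappa q\,\frac{1+\lambda}{n+1}.
\]
If $q=1$, then $1+\lambda$ may be replaced by $\gamma_n+\lambda$, where the sequence $\gamma_n\in[0,1]$ depends only on the arm and tends to zero.
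\end{lemma}
\begin{proof}
For $n=0$, use $\E X\le C\sqrt{q/\nu}$ and take $\gamma_0=1$. Let $n\ge1$ and $\bar\lambda=\max(1,\lambda)$. Fix an integer $j\ge0$. On $\{j\le D_n<j+1\}$ we have $X\le\sqrt{v(\mu)r}+r$, where $r=(q+j+1)/\bar n$.

The part of this event with $v(\mu)\le64\bar\lambda^2r$ contributes at most
\[
9\bar\lambda r\,\PR\big(D_n\ge j,\ v(\mu)\le64\bar\lambda^2r\big).
\]
By Lemma~\ref{l-post}(iv), these terms sum over $j$ to at most $C\bar\lambda q/\bar n$. If $q=\bar\lambda=1$, the sum is $o(1/n)$ as $n\to\infty$ by dominated convergence, since $v(\mu)>0$.

On the other part, $|\mu-x|\le\lambda X$ implies $|\mu-x|\le2\lambda\sqrt{v(\mu)r}\le v(\mu)/4$. By Lemma~\ref{l-sc}, the variances at any two such means are within a factor of $3$. Let $v_0$ be one of these variances. The means lie in an interval of length $C\lambda\sqrt{v_0r}$, and at each of them $X\le C\sqrt{v_0r}$ and $d\theta/d\mu\le3/v_0$. By the second bound in Lemma~\ref{l-post}(iv), this part contributes at most $C\lambda r\sqrt\nu\,e^{-j}$. Summing over $j$ proves both claims.
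\end{proof}

Let $e_t=\E[\mu^*-\mu_{\Ac}]=\E[\tilde\mu^*-\tilde\mu_A]$.

\begin{lemma}[Loss of the clairvoyant action]\label{l-loss}
The sum $\sum_te_t$ is at most $C\kappa K\log^2T$ for \FH{} and at most $C\kappa K^2\log^2T$ for \VZ. In both cases it is $o(\log^2T)$.
\end{lemma}
\begin{proof}
Take $k=h$ for \FH{} and $k=\lceil h/K\rceil$ for \VZ. If $\Ac\ne A^*$, then both $\delta_{\Ac}$ and $\delta_{A^*}$ are at most $\mu^*-\mu_{\Ac}$. Lemma~\ref{l-exchange} therefore gives
\[
\mu^*-\mu_{\Ac}\le2\sum_a\bar E_a(k)\,\mathbf 1\{\delta_a\le2\bar E_a(k)\}.
\]
On the indicated event, the terms with $E_{a,i}<\frac{\delta_a}8\sqrt{k/(i+1)}$ contribute at most $\delta_a/4\le\bar E_a(k)/2$ to the average $\bar E_a(k)$. Discard them, condition on $x_a$, and apply \eqref{e-width} and Lemma~\ref{l-tie}:
\[
e_t\le\frac4k\sum_a\sum_{i<k}\E\Big[E_{a,i};\ \delta_a\le8\sqrt{\tfrac{i+1}k}\,E_{a,i}\Big]\le\frac{C\kappa}k\sum_a\Big(1+\sum_{i<k}\frac{\gamma_{a,i}}{i+1}\Big).
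\]
This is at most $C\kappa K\log(2k)/k$, and it is $o(\log k/k)$ as $k\to\infty$. Each $k\le T$ occurs once for \FH{} and at most $K$ times for \VZ.
\end{proof}

\subsubsection{The Finite-time Bound}

For distinct arms $a$ and $b$,
\begin{equation}\label{e-two}
\delta_a\le(\mu^*-\mu_a)+(\mu^*-\mu_b).
\end{equation}
The event $\{A\ne\Ac\}$ is unchanged when $\omega$ and $\tilde\omega$ are swapped. Using this and then \eqref{e-two},
\begin{align*}
r_t-e_t&=\E[\mu_{\Ac}-\mu_A;A\ne\Ac]=\E[\tilde\mu_A-\mu_A;A\ne\Ac]\\
&\le\E(\tilde\mu_A-\mu_A-\delta_A/2)^++(r_t+e_t)/2.
\end{align*}
Thus $r_t\le3e_t+2\E(\tilde\mu_A-\mu_A-\delta_A/2)^+$.

Let $q=2\log T$. Each pair $(a,n)$ occurs at most once as $(A,N_A)$. By \eqref{e-width} and Lemma~\ref{l-tie}, periods with $\tilde D_{A,t}\le q$ contribute at most $C\kappa Kq\sum_{n<T}(n+1)^{-1}$ to the sum of the last expectations. In the other periods, use $\tilde\mu_a-\mu_a\le(2\tilde D_{a,t}/\nu_a)^{1/2}+E_{a,0}$. By \eqref{e-sample}, they contribute at most $C\kappa KT\sqrt q\,e^{-q}\le C\kappa K$. Lemma~\ref{l-loss} now gives \eqref{e-finite}.

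\subsubsection{The Asymptotic Upper Bound}

Let $\E_t$ denote expectation given $\F_{t-1}$. Let the \emph{leader} $b=b_t$ be an arm with the largest conditional probability of being pulled. This probability is at least $1/K$. Put
\[
\rho_t=\E_t[\mu^*-\mu_b],\qquad Y_t=|\mu_b-m_b|+|\tilde\mu_b-m_b|,
\]
and abbreviate $\sigma_{a,N_a}$ to $\sigma_a$. For fixed $\lambda>0$,
\begin{equation}\label{e-rem}
\sum_t\E(\sigma_A-\lambda\delta_A)^+=O(\log T),\qquad\sum_t\E(Y_t-\lambda\delta_b)^+=O(\log T).
\end{equation}
The first estimate follows from \eqref{e-width} and Lemma~\ref{l-tie} by summing over pairs $(a,n)$. For the second, \eqref{e-sample} and \eqref{e-width} bound the mean of the summand given $(\omega,\F_{t-1})$ by $\chi_{b,N_b}$, where
\[
\chi_{a,n}=\int_0^\infty\big(Cw_{a,n}(1+q+D_{a,n})-\lambda\delta_a\big)^+e^{-q}\,dq .
\]
Given $(\omega,\F_{t-1})$, the leader is still pulled with probability at least $1/K$. So the sum is at most $K\sum_t\E[\chi_{b,N_b};A=b]\le K\sum_a\sum_{n<T}\E\chi_{a,n}$, and Lemma~\ref{l-tie} applies again.

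\medskip\noindent\textbf{Step 1: the leader has small regret.} Let $m^*=\max_am_a$, so that $m^*-m_b\le\rho_t$. We have
\begin{align*}
\rho_t&=\E_t[\tilde\mu^*-\tilde\mu_A]+\E_t[\tilde\mu_A-\tilde\mu_b;A\ne b]\\
&\le\E_t[\tilde\mu^*-\tilde\mu_A]+\E_t[(\tilde\mu_A-m^*)^++Y_t;A\ne b]+(1-1/K)\rho_t.
\end{align*}
For $a\ne b$, independence and Jensen's inequality give $\E_t(\tilde\mu_a-m^*)^+\le\E_t(\tilde\mu_a-\tilde\mu_b)^+\le\rho_t$. With $\ell_K=\log(2K^2)$, \eqref{e-over} then yields
\[
\E_t[(\tilde\mu_a-m^*)^+;A=a]\le\ell_K\,\E_t[\sigma_a;A=a]+\rho_t/(2K^2).
\]
Hence $\rho_t/(2K)\le\E_t[\tilde\mu^*-\tilde\mu_A]+\E_t[\ell_K\sigma_A+Y_t;A\ne b]$. Let $\rho=\sum_t\E\rho_t$. By Lemma~\ref{l-loss}, \eqref{e-two} and \eqref{e-rem},
\[
\rho/(2K)\le o(\log^2T)+\lambda(1+\ell_K)(\Reg+\rho).
\]
Since $\Reg=O(\log^2T)$ and $\lambda$ is arbitrary, $\rho=o(\log^2T)$.

\medskip\noindent\textbf{Step 2: pulls with a low sample.} As in \citet{AG13}, we classify suboptimal pulls by the size of the sampled mean. Fix $\varepsilon\in(0,1/4)$. Suppose $A\ne A^*$ and $\tilde\mu_A<\mu^*-\varepsilon\delta_A$. Then $\varepsilon\delta_A\le(\mu^*-\mu_b)+Y_t+(\tilde\mu^*-\tilde\mu_A)$. Since $\delta_b\le\delta_A+\mu^*-\mu_b$, it follows that
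\[
\tfrac\varepsilon2\delta_A\le2(\mu^*-\mu_b)+(Y_t-\tfrac\varepsilon2\delta_b)^++(\tilde\mu^*-\tilde\mu_A).
\]
By Step~1, \eqref{e-rem} and Lemma~\ref{l-loss}, these pulls cost $o(\log^2T)$ in total.

\medskip\noindent\textbf{Step 3: pulls with a high sample.} First pulls cost $O(1)$. Consider a pull of $a\ne A^*$ with $n=N_a\ge1$ and $\tilde\mu_a-\mu_a\ge(1-\varepsilon)\delta_a$. Drop the arm index and put $J=\delta^2/(2v(\mu)+4\delta)$. By \eqref{e-tri}, either $D_n\ge\varepsilon^2\bar nJ$ or $\tilde D_t\ge nJ'$, where $J'=(1-2\varepsilon)^2J$.

In the first case $\delta\le4\varepsilon^{-2}w_n(D_n)$, and such pulls cost $O(\log T)$ by Lemma~\ref{l-tie}. For the second case, let $n_0=\log(1+TJ')/J'$. Given the parameters, \eqref{e-sample} bounds the expected number of such pulls by
\[
n_0+Te^{-n_0J'}\le\frac{\log(1+eTJ')}{J'}.
\]
Here we used $(1+u)e^{u/(1+u)}\le1+eu$ for $u\ge0$. Their cost is therefore at most
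\[
(1-2\varepsilon)^{-2}\,\E\big[(2v(\mu)/\delta+4)\log(1+eTJ);\ \mu<x\big].
\]
Since $eJ\le\delta$, the term with coefficient $4$ and the region $\delta>1$ contribute $O(\log T)$. The density of $\mu$ is $G/v$. Given $x$, the rest of the expectation equals
\[
\int_0^1G(x-\delta)\,\frac2\delta\,\log(1+eTJ)\,d\delta,
\]
where the integrand is zero if $x-\delta\notin I$. This is at most $C\sqrt\nu\log^2T$ for every $x$, and any region $\delta\ge\delta_0>0$ contributes $O(\log T)$.

If $x\in I$, then $J\le\delta^2/(2v(x))$ by Lemma~\ref{l-sc}, and
\[
\int_0^{\delta_0}\frac2\delta\log\Big(1+\frac{eT\delta^2}{2v(x)}\Big)d\delta=\big(\tfrac12+o(1)\big)\log^2T .
\]
Letting $\delta_0\to0$ and using the continuity of $G$, the conditional expectation is at most $(G(x)/2+o(1))\log^2T$. If $x\notin I$, the same conclusion follows from $eJ\le\delta$ and $G(x-\delta)\to0$. Apply the reverse Fatou lemma in $x$, sum over arms, and let $\varepsilon\to0$. By Lemma~\ref{l-post}(ii),
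\begin{equation}\label{e-up}
\limsup_{T\to\infty}\frac{\Reg}{\log^2T}\le\frac12\sum_a\E G_a(x_a)=c^*.
\end{equation}

\subsubsection{The Asymptotic Lower Bound}

Take any sequence of policies indexed by $T$, and fix $\varepsilon\in(0,1/4)$. Fix an arm $a$ and condition on the other parameters, assuming $x=x_a\in I_a$. Given also $\theta_a=\theta$, let $\mathcal R(\theta)$ be the expected regret, and let $\mathcal R_a(\theta)$ be the part caused by pulls of $a$. For $s\in[T^{-1/2+\varepsilon},T^{-\varepsilon}]$, put
\[
\theta^-=\vartheta(x)-s,\quad\theta^+=\vartheta(x)+\varepsilon s,\quad\ell=\log(Ts^2),\quad n=\left\lfloor\frac{2(1-2\varepsilon)\ell}{(1+\varepsilon)^2v(x)s^2}\right\rfloor=o(T).
\]
All estimates below are uniform in $s$.

Let $B$ be the event that $a$ is pulled at most $n$ times, and let $p^\pm$ be its probability under $\theta^\pm$. The event depends on arm $a$ only through its first $n$ rewards. Under $\theta^-$, their log-likelihood ratio against $\theta^+$ has mean $(1-2\varepsilon+o(1))\ell$ and variance $O(\ell)$. Chebyshev's inequality gives $p^+\ge e^{-(1-\varepsilon)\ell}(p^--o(1))$. Consequently,
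\[
\mathcal R_a(\theta^-)\ge(1-o(1))(1-p^-)\frac{2(1-2\varepsilon)\ell}{(1+\varepsilon)^2s},\qquad
\mathcal R(\theta^+)\ge(p^--o(1))^+\,\frac{\varepsilon v(x)e^{\varepsilon\ell}}{2s}.
\]
Since $e^{\varepsilon\ell}/\ell\to\infty$,
\[
\mathcal R_a(\theta^-)+\varepsilon^2\mathcal R(\theta^+)\ge(1-o(1))\frac{1-2\varepsilon}{(1+\varepsilon)^2}\cdot\frac{2\ell}s .
\]
Integrate over $s$, using $g_0(\theta^\pm)\to G_a(x)$, $d\theta^+=\varepsilon\,ds$, and $\int2\ell\,ds/s=\frac12(1-4\varepsilon)\log^2T$. We obtain
\[
\liminf_{T\to\infty}\frac{\int(\mathcal R_a+\varepsilon\mathcal R)\,g_0\,d\theta}{\log^2T}\ge\frac{(1-2\varepsilon)(1-4\varepsilon)}{(1+\varepsilon)^2}\cdot\frac{G_a(x)}2 .
\]
This also holds trivially when $x\notin I_a$. Apply Fatou's lemma over the other parameters and sum over $a$. The numerators add up to $1+K\varepsilon$ times the Bayesian regret. Letting $\varepsilon\to0$ gives
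\begin{equation}\label{e-low}
\liminf_{T\to\infty}\frac{W^{\TS}-V^*}{\log^2T}\ge c^*.
\end{equation}

Finally, \eqref{e-slack} and Lemma~\ref{l-post}(ii) give
\[
0\le W^{\TS}-W^z\le\sum_a\sum_{n<T}\frac{\E G_a(x_a)}{\nu_a+n}=O(\log T).
\]
Since $W^z-V^*\le\Gap^z\le\Reg^z$, the bounds \eqref{e-up} and \eqref{e-low} prove \eqref{e-limit}. \qed

\end{document}
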